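# ADAPTIVE IMPORTANCE SAMPLING AVERAGES OF SMOOTH INTEGRANDS CAN CONVERGE UNIFORMLY AT NEARLY RATE 1/N IN PROBABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how fast a sample average approximation with adaptive importance sampling can converge uniformly. Given $0<\gamma<1$ and $\beta<(1+\gamma)/2$, we construct a sampler whose $i$th importance weight is at most $i^\gamma$ and whose uniform error is $O(N^{-\beta})$ in probability, for all integrands that are sufficiently smooth relative to a reference density. The exponent $(1+\gamma)/2$ is optimal as soon as two of the integrands are linearly independent. If these two are also nonnegative, then no sampler beats $N^{-1/2}$ almost surely, and no nonadaptive sampler beats it in probability. In that case an almost sure rate $N^{-\alpha}$, with $\alpha>0$, and a rate $N^{-\beta}$ in probability can hold together only if $\alpha+\beta\le 1$.

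## 1 INTRODUCTION

Consider the parametric integral

$$g(x)=\int_\Xi G(x,\xi)\,\mathrm d\xi,\qquad x\in\mathscr X,$$

and its sample average approximation (SAA)

$$\widehat g_N(x)=\frac1N\sum_{i=1}^N\frac{G(x,\xi_i)}{\phi_i(\xi_i)}. \tag{1}$$

The point $\xi_i$ is drawn from a density $\phi_i$ that may be chosen after seeing $\xi_1,\dots,\xi_{i-1}$. Feng et al. (2018) proved that pointwise convergence and a stochastic Lipschitz condition make the uniform error

$$\mathcal E_N=\sup_{x\in\mathscr X}|\widehat g_N(x)-g(x)|$$

tend to zero with probability one. They deduced convergence of optimal values and solutions, but gave no rate. We determine which polynomial rates their framework permits, up to endpoints.

One might expect the answer to be $N^{-1/2}$. The process $N(\widehat g_N-g)$ is a martingale under every sampler, so no choice of $\phi_i$ pushes the accumulated error toward zero on average. Moreover, two linearly independent integrands have no common zero-variance density, and their root mean square error is at least of order $N^{-1/2}$.

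Our main result is that the typical error can nevertheless be almost as small as $1/N$. For sufficiently smooth integrands, and importance weights that may grow like $i^\gamma$ with $0<\gamma<1$, every rate $N^{-\beta}$ with $\beta<(1+\gamma)/2$ is attainable in probability. Allowing larger weights therefore improves the best possible rate. The estimator is exactly (1), so it is unbiased, and it has finite variance and converges uniformly with probability one. Given a reference density, the sampler makes no use of $G$.

Section 2 states this result together with matching lower bounds. Section 3 constructs the sampler, and Section 4 proves the lower bounds. Section 5 treats optimal values and solutions. Section 6 specializes to normal target distributions.

Earlier quantitative results for weighted averages such as (1) include the central limit theorems of Portier and Delyon (2018) for integration and of He et al. (2024) for root finding. Zhang and Li (2024) obtained exponential bounds and a limit theorem for the optimal value in the setting of Feng et al. (2018). Delyon and Portier (2021) and Bibaut et al. (2021) allow growing weights and treat their growth as a cost to be controlled. We know of no earlier rate faster than $N^{-1/2}$ for (1) with two linearly independent nonnegative integrands.

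### 1.1 Fast Monte Carlo Methods and Controlled Martingales

Faster rates are known in other settings. One can learn a zero-variance density when one exists (Zhang 1996; Kollman et al. 1999), change the weights after sampling (Delyon and Portier 2016; Oates et al. 2017), or use quasi-Monte Carlo points (Homem-de-Mello 2008). The closest in spirit is online thinning (Dwivedi et al. 2019), which adapts the sampling density to the current discrepancy and attains nearly rate $1/N$ for the *unweighted* average. Thinning works by creating a restoring drift. The likelihood ratio in (1) cancels that drift exactly.

We control the variance instead, using two ideas from the theory of random walks. The first is that a martingale can be localized by making it slow near the origin and fast elsewhere (Alexander 2013; Gurel-Gurevich et al. 2014). The second is that a walk without drift can be made recurrent in any dimension by moving mostly in its largest coordinate (Peres et al. 2013). Our return-time estimate follows the Lyapunov method described by Menshikov et al. (2017).

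Here these mechanisms must be realized by sampling densities, in a dimension that grows with $N$, and must succeed with probability tending to one at every large $N$. The lower bounds use a discrete form of the Itô–Tanaka occupation argument.

## 2 RATES OF UNIFORM CONVERGENCE

Let $\mathscr X$ be a compact subset of a Euclidean space and let $\Xi\subseteq\mathbb R^d$. Each $G(x,\cdot)$ is integrable and vanishes outside $\Xi$. A *sampler* specifies the conditional density $\phi_i$ of $\xi_i$ given $\mathscr F_{i-1}=\sigma(\xi_1,\dots,\xi_{i-1})$. It is *nonadaptive* if the $\phi_i$ are deterministic. We take $\mathcal E_N$ to be measurable, as it is when $g$ and all $G(\cdot,\xi)$ are continuous. The Euclidean norm is $\|\cdot\|$, and $C$ denotes a finite constant that may change from line to line.

**Assumption 1** With probability one, every $\phi_i$ is positive on $\Xi$.

To express smoothness, we map $\mathbb R^d$ into the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Let $U$ apply the function $t\mapsto\frac12+\frac1\pi\arctan t$ to each coordinate. Its Jacobian determinant $\psi_0$ is the product of $d$ standard Cauchy densities. A *reference density* is a probability density $\psi$ with $\inf\psi/\psi_0>0$. The main case is $\psi=\psi_0$.

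**Assumption 2** (smoothness of order $s$) We have $G(x,\xi)=\psi(\xi)f_x(U(\xi))$, where the functions $f_x$, $x\in\mathscr X$, form a bounded subset of $C^s(\mathbb T^d)$.

This holds for every $s$, with $\psi=\psi_0$, if $G(x,\cdot)$ and all its derivatives decay faster than every power of $\|\xi\|$, uniformly in $x$. Indeed, differentiation in a coordinate of $u=U(\xi)$ is differentiation in the corresponding coordinate of $\xi$ followed by multiplication by a polynomial. All derivatives of $f_x$ are therefore uniformly bounded and vanish at the boundary of the unit cube.

**Theorem 1** Let $\psi$ be a reference density, $0<\gamma<1$, and $\beta<(1+\gamma)/2$. There exist an integer $s$, a number $c>0$, and a sampler, depending only on $d,\psi,\gamma,\beta$, such that

$$i^{-\gamma}\psi\le\phi_i\le2\psi\quad\text{for all }i,$$

and such that the following hold for every $G$ satisfying Assumption 2 with this $s$.

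(a) $\Pr(\mathcal E_N>N^{-\beta})=O(N^{-c})$.

(b) $\mathrm E[\mathcal E_N^2]=O(N^{\gamma-1})$ and, with probability one, $\mathcal E_N=o(N^{-(1-\gamma)/2}\log N)$.

By (a), the expected proportions of $N\in[2^j,2^{j+1})$ with $\mathcal E_N>N^{-\beta}$ are summable in $j$. Hence, with probability one, $\mathcal E_N\le N^{-\beta}$ for all $N$ outside a set of density zero.

The lower bounds need no smoothness, and they allow the sampler to depend on $G$.

**Assumption 3** There are $x_1,x_2\in\mathscr X$ such that $G(x_1,\cdot)$ and $G(x_2,\cdot)$ are linearly independent in $L_1(\Xi)$.

**Theorem 2** Suppose Assumptions 1 and 3 hold, $0\le\gamma<1$, and $\mathrm E[(G(x_a,\xi_i)/\phi_i(\xi_i))^2]\le Ci^\gamma$ for $a=1,2$ and all $i$. Then $N^{(1+\gamma)/2}\mathcal E_N$ does not converge to zero in probability.

Under Assumption 2, the moment condition holds whenever $\phi_i\ge i^{-\gamma}\psi$. The exponent in Theorem 1(a) is thus optimal. The next assumption lets us dispense with moment conditions.

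**Assumption 4** The two functions in Assumption 3 are nonnegative.

**Theorem 3** Suppose Assumptions 1, 3, and 4 hold.

(a) With probability one, $\limsup_N\sqrt N\,\mathcal E_N\ge c_G$, where $c_G>0$ depends only on $G$.

(b) If $0<\alpha<1$ and $N^{1-\alpha}\mathcal E_N\to0$ in probability, then $\limsup_NN^\alpha\mathcal E_N=\infty$ with probability one.

(c) $N\mathcal E_N$ does not converge to zero in probability.

(d) If the sampler is nonadaptive, $\sqrt N\,\mathcal E_N$ does not converge to zero in probability.

Together, these results identify the trade-off between the two modes of convergence.

**Corollary 1** Suppose Assumption 2 holds for every $s$, and Assumptions 3 and 4 hold. Let $0<\alpha<1/2$. Among samplers that satisfy Assumption 1 and have $\mathcal E_N=O(N^{-\alpha})$ with probability one, the supremum of the exponents $\beta$ for which $\mathcal E_N=O_P(N^{-\beta})$ is $1-\alpha$.

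*Proof.* Theorem 3(b) excludes $\beta>1-\alpha$. If $\beta<1-\alpha$, choose $\gamma\in(0,1-2\alpha)$ with $\beta<(1+\gamma)/2$ and apply Theorem 1. □

Assumption 4 cannot be omitted from Theorem 3(a). Take $G(x,\cdot)=1_{[0,1]}+x(1_{(1,2]}-1_{(2,3]})$ for $x\in[0,1]$. Let $\phi_i$ equal $1-2^{-i}$ on $[0,1]$ and $2^{-i-1}$ on $(1,3]$. With probability one only finitely many samples fall in $(1,3]$, and then $\mathcal E_N=O(1/N)$.

## 3 A SAMPLER THAT BEATS THE MONTE CARLO RATE

The following heuristic motivates the construction and is not used in the proof. Suppose a scalar martingale has variance one per step inside $[-L,L]$ and variance $K$ outside. In $N$ steps it travels at most about $\sqrt{NK}$. The time it spends per unit length is inversely proportional to its variance. It should therefore spend most of its time inside $[-L,L]$ once $L\gg\sqrt{N/K}$.

We apply this to the integration errors of trigonometric polynomials, which the sampler can compute without knowing $G$. To increase the variance in one direction, we lower the sampling density near one interpolation node.

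Let $\lambda$ be the law of $U(\xi)$ when $\xi$ has density $\psi$. We take $\phi_i(\xi)=\psi(\xi)q_i(U(\xi))$, so that $u_i=U(\xi_i)$ has conditional density $q_i$ with respect to $\lambda$. For scalar or vector functions $f$, put

$$\mu_N(f)=\sum_{i=1}^N\left(\frac{f(u_i)}{q_i(u_i)}-\int f\,\mathrm d\lambda\right).$$

Then $N\mathcal E_N=\sup_x|\mu_N(f_x)|$.

### 3.1 Repairing a Finite-Dimensional Error

Fix $n\ge1$ and let $k=(2n+1)^d$. Let $z_1,\dots,z_k$ be the grid of spacing $1/(2n+1)$ in $\mathbb T^d$. Define the real functions

$$\ell_j(u)=\frac1k\sum_{\nu\in\{-n,\dots,n\}^d}e^{2\pi\mathrm i\langle\nu,u-z_j\rangle},\qquad \ell=(\ell_1,\dots,\ell_k).$$

Every trigonometric polynomial $P$ with these frequencies equals $\sum_jP(z_j)\ell_j$. The vector $\ell(u)$ is a unitary image of $(k^{-1/2}e^{2\pi\mathrm i\langle\nu,u\rangle})_\nu$. Since $2nd\le k$, we have

$$\|\ell(u)\|=1,\qquad \ell(z_j)=e_j,\qquad\|\ell(u)-\ell(u')\|\le\pi k\|u-u'\|_\infty, \tag{2}$$

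where $e_j$ is the $j$th unit vector.

Let $B_j$ be the cube of side $k^{-7}$ centered at $z_j$. The measure $\lambda$ is absolutely continuous, and its density is bounded away from zero. For all large $k$ and all $j$, therefore,

$$k^{-8d}\le\lambda(B_j)\le\tfrac12,\qquad \|\ell(u)-e_j\|\le2k^{-6}\quad\text{for }u\in B_j. \tag{3}$$

Fix $K,L\ge k^{22d}$. Given $y\in\mathbb R^k$ with $\|y\|>L$, let $j$ be the first index that maximizes $|y_j|$. Put $\eta=\lambda(B_j)$ and $w=\min(K,k^{-8}\|y\|)$. The *repair density* is

$$q[y](u)=\begin{cases}1/w,&u\in B_j,\\[2pt](1-\eta/w)/(1-\eta),&u\notin B_j.\end{cases}$$

It is a probability density with respect to $\lambda$. It lies between $1/K$ and $2$, and it is at least one outside $B_j$. Also $w\ge k^{14d}$, so $\eta w\ge k^6$.

For $1/2<\theta<1$, define

$$V(y)=\sum_{l=1}^k\left(y_l^2+k^{-4}\|y\|^2\right)^{\theta/2},\qquad\text{so that}\qquad\|y\|^\theta\le V(y)\le2k\|y\|^\theta. \tag{4}$$

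A repair step has mean zero, but it decreases $V$ in expectation.

**Lemma 1** There is $k_0=k_0(\theta,d,\psi)$ such that the following holds for $k\ge k_0$. If $\|y\|>L$, $u$ has density $q[y]$, and $\Delta=\ell(u)/q[y](u)-\int\ell\,\mathrm d\lambda$, then

$$\mathrm E[V(y+\Delta)]\le V(y)-k^{-17d}\min(K,\|y\|)\,\|y\|^{\theta-2}.$$

*Proof.* The constants $C$ in this proof do not depend on $k$, $K$, $L$, or $y$.

We have $\mathrm E\Delta=0$. With $\bar\ell=\int\ell\,\mathrm d\lambda$, define $R$ by

$$\mathrm E[\Delta\Delta^\top]=\int\frac{\ell\ell^\top}{q[y]}\,\mathrm d\lambda-\bar\ell\bar\ell^\top=\eta w\,e_je_j^\top+R.$$

On $B_j$, the trace norm of $\ell\ell^\top-e_je_j^\top$ is at most $4k^{-6}$, by (2) and (3). The integral outside $B_j$ and the matrix $\bar\ell\bar\ell^\top$ each have trace norm at most one. Hence $R$ has trace norm at most $4k^{-6}\eta w+2\le6k^{-6}\eta w$. Furthermore,

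$$\|\Delta\|\le2w\le2k^{-8}\|y\|\le\|y\|/2,\qquad\mathrm E\|\Delta\|^2\le2\eta w,$$

and so $\mathrm E\|\Delta\|^3\le4k^{-8}\eta w\|y\|$.

Each summand of $V$ has the form $\|\Lambda_ly\|^\theta$, where $\Lambda_l$ is diagonal with entries in $[k^{-2},2]$. For $p=2,3$, the $p$th derivative of $V$ at $y$ therefore has operator norm at most $Ck^{2p+1}\|y\|^{\theta-p}$. Taylor's theorem gives

$$\mathrm E[V(y+\Delta)]-V(y)\le\eta w\left(\tfrac12\partial_{jj}V(y)+Ck^{-1}\|y\|^{\theta-2}\right). \tag{5}$$

Write $Q_l=\|\Lambda_ly\|^2$ and $a_l=(\Lambda_l)_{jj}^2$. Then

$$\partial_{jj}Q_l^{\theta/2}=\theta a_lQ_l^{\theta/2-1}\left[1-(2-\theta)\frac{a_ly_j^2}{Q_l}\right].$$

For $l\ne j$ we have $a_l=k^{-4}$ and $Q_l\ge k^{-4}\|y\|^2$. These terms sum to at most $k^{1-2\theta}\|y\|^{\theta-2}$.

For $l=j$ we have $a_j=1+k^{-4}$ and $Q_j\le a_j\|y\|^2$, so $a_jQ_j^{\theta/2-1}\ge\|y\|^{\theta-2}$. The choice of $j$ gives $Q_j\le(1+k^{-3})y_j^2$. The bracket is thus at most $1-(2-\theta)/(1+k^{-3})$, which tends to $-(1-\theta)$.

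Since $\theta>1/2$, it follows that $\partial_{jj}V(y)\le-\frac12\theta(1-\theta)\|y\|^{\theta-2}$ for large $k$. After increasing $k_0$, the right side of (5) is at most $-k^{-1}\eta w\|y\|^{\theta-2}$. Finally, $k^{-1}\eta w\ge k^{-17d}\min(K,\|y\|)$. □

**Lemma 2** Let $k\ge k_0$. Start from $Y_0=y$ and make repair steps as in Lemma 1 until the first time $\tau\ge0$ at which $\|Y_\tau\|\le L$. For all $H,t>0$,

$$\Pr\Big(\sup_{i\le\tau}\|Y_i\|>H\Big)\le2k\left(\frac{\|y\|}H\right)^\theta, \tag{6}$$

$$\Pr(\tau\ge t)\le4k^{18d}\left(\frac{\|y\|}{\min(t,\sqrt{tK})}\right)^\theta. \tag{7}$$

*Proof.* The process $V(Y_{i\wedge\tau})$ is a nonnegative supermartingale. Its maximal inequality and (4) give (6).

For (7), take $H=\min(t,\sqrt{tK})$, and let $\sigma$ be the first time at which $\|Y_i\|\notin(L,H]$. Before $\sigma$, each step decreases $V$ in conditional expectation by at least

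$$k^{-17d}\min(KH^{\theta-2},H^{\theta-1})\ge k^{-17d}H^\theta/t.$$

Thus $\mathrm E\sigma\le k^{17d}\,t\,V(y)/H^\theta$. If $\tau\ge t$, then either $\sigma\ge t$ or the event in (6) occurs. Markov's inequality, (4), and (6) give (7). □

### 3.2 The Sampler and Its Error

Choose $\varepsilon>0$ with

$$\varepsilon\le\tfrac1{10}\min(\gamma,1-\gamma),\qquad5\varepsilon<\tfrac{1+\gamma}2-\beta.$$

Set $\theta=1-\varepsilon$, $\zeta=\gamma\varepsilon/(1000d^2)$, and $s=\lceil d+3/\zeta\rceil$.

The sampler works in epochs. Take a large number $m_0$ and put $m_{r+1}=m_r^{1+\varepsilon}$. Let $q_1\equiv1$, and let $v$ be the first coordinate of $u_1$ transformed by its own distribution function, so that $v$ is uniform on $[0,1]$. Epoch $r$ starts at time $t_r=\lceil(1+v)m_r\rceil$. This randomization makes it unlikely that a given $N$ falls just after the start of an epoch. For $i\le t_0$, let $q_i\equiv1$.

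In epoch $r$, writing $m=m_r$, use

$$n=\lfloor m^\zeta\rfloor,\qquad K=m^\gamma,\qquad L=m^{(1-\gamma)/2+3\varepsilon},\qquad T=\lceil L^2\rceil.$$

For the analysis, also put $W=m^{1-\gamma\varepsilon/2}$. We take $m_0$ so large that, in every epoch,

$$k\ge k_0,\qquad k^{22d}\le m^{\gamma\varepsilon/40}\le\min(K,L),\qquad\max(K,T)\le W,\qquad m^\varepsilon>5. \tag{8}$$

Let $Y_i=\mu_i(\ell)$. This vector uses the function $\ell$ of the current epoch and all samples drawn so far, including those from earlier epochs.

Divide the epoch into blocks starting at the times $b_p=t_r+pT$, $p\ge0$. For $b_p\le i<\min(b_{p+1},t_{r+1})$, choose the next density as follows.

- **Rest.** If $\|Y_{i'}\|\le L$ for some $i'\in[b_p,i]$, let $q_{i+1}\equiv1$.
- **Repair.** Otherwise, let $q_{i+1}=q[Y_i]$.

Because $t_r\ge m_r$, we have $i^{-\gamma}\le q_i\le2$ for all $i$.

**Lemma 3** For large $N$, let $r$ be the index with $t_r\le N<t_{r+1}$, and let $k$ and $Y_N$ refer to that epoch. Then

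$$\Pr\left(\sqrt k\,\|Y_N\|>2N^{(1-\gamma)/2+5\varepsilon}\right)=O(N^{-\gamma\varepsilon/80}).$$

*Proof.* We always have $m\le N\le2m^{1+\varepsilon}$.

First consider the event $N<t_r+2W$. It implies $m_r\le N\le5m_r$, which holds for at most one $r$ by (8). For that $r$, it confines $v$ to an interval of length $(2W+1)/m_r$. The event thus has probability $O(N^{-\gamma\varepsilon/2})$.

For the rest of the proof, condition on a value of $u_1$ outside this event. The epoch and its parameters are then fixed. Define $J$ by $b_J\le N<b_{J+1}$. By (8), $JT\ge W$, and in particular $J\ge1$.

For $p<J$, let $A_p$ be the event that $\|Y_i\|\le L$ for some $i\in[b_p,b_{p+1})$. On $A_p$, the vector $Y_{b_{p+1}}$ is a vector of norm at most $L$ plus the sum of the increments from the resting steps of block $p$. Whether a step rests is predictable, so (2) shows that this sum has second moment at most $T\le2L^2$. Jensen's inequality gives

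$$\mathrm E\left[\|Y_{b_{p+1}}\|^\theta1_{A_p}\right]\le(L+\sqrt T)^\theta\le3L^\theta. \tag{9}$$

We next show that $A_{J-1}$ is likely. It can fail in two ways.

*Case 1: none of $A_0,\dots,A_{J-1}$ occurs.* The repair that starts at $t_r$ then lasts at least $W$ steps. All weights $1/q_i$ with $i\le t_r$ are at most $m^{\gamma/(1+\varepsilon)}$. Orthogonality of martingale increments and (2) give $\mathrm E\|Y_{t_r}\|^2\le Cm^{1+\gamma/(1+\varepsilon)}$. Since $W\ge K$, (7) and (8) bound the probability of this case by

$$Ck^{18d}\left(\frac{m^{1+\gamma/(1+\varepsilon)}}{WK}\right)^{\theta/2}\le Ck^{18d}m^{-\gamma\varepsilon/16}\le Cm^{-\gamma\varepsilon/40}.$$

*Case 2: the last of these events to occur is $A_{J-1-a}$, with $1\le a<J$.* The repair that starts at $b_{J-a}$ then lasts at least $aT$ steps. Both $aT$ and $K$ are at most $2m^{1+\varepsilon}$, so

$$\min(aT,\sqrt{aTK})\ge aT\sqrt{\frac K{2m^{1+\varepsilon}}}\ge\frac{aL\,m^{5\varepsilon/2}}{\sqrt2}.$$

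Apply (7) conditionally at time $b_{J-a}$, use (9), and sum over $a$. The probability of this case is at most

$$Ck^{18d}m^{-5\varepsilon\theta/2}\sum_{a=1}^Na^{-\theta}\le Ck^{18d}m^{-5\varepsilon\theta/2+\varepsilon(1+\varepsilon)}\le Cm^{-\varepsilon/2},$$

where we used $\varepsilon\le1/20$ and (8).

It remains to control the block that contains $N$. The vector $Y_N$ is the state of the repair started at $b_J$, stopped at its completion or at time $N$, plus at most $T$ resting increments. Take $H=m^\varepsilon L$. By (6), (9), and Chebyshev's inequality,

$$\Pr\left(A_{J-1},\ \|Y_N\|>2H\right)\le6km^{-\varepsilon\theta}+T/H^2\le Cm^{-\varepsilon/2}.$$

Thus $\|Y_N\|\le2m^{(1-\gamma)/2+4\varepsilon}$, except with conditional probability at most $Cm^{-\gamma\varepsilon/40}$. The claim follows from $\sqrt k\le m^\varepsilon$ and $\sqrt{N/2}\le m\le N$. □

*Proof of Theorem 1.* By Assumption 2, the Fourier coefficient of $f_x$ at frequency $\nu$ is bounded by $C(1+\|\nu\|_\infty)^{-s}$, uniformly in $x$.

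(a) Let $P_x$ be the Fourier partial sum of $f_x$ over $\|\nu\|_\infty\le n$, with $n$ taken from the epoch containing $N$. Then $\|P_x\|_\infty\le C$ and $\|f_x-P_x\|_\infty\le Cn^{d-s}\le Cm^{-3}$. All weights up to time $N$ are at most $N$, so

$$|\mu_N(f_x)|\le\Big|\sum_jP_x(z_j)\,\mu_N(\ell_j)\Big|+2N^2\|f_x-P_x\|_\infty\le C\sqrt k\,\|Y_N\|+C.$$

Lemma 3 and the choice of $\varepsilon$ give (a), with $c=\gamma\varepsilon/80$.

(b) Define $\Psi(u)=\big((1+\|\nu\|_\infty)^{-d}e^{2\pi\mathrm i\langle\nu,u\rangle}\big)_{\nu\in\mathbb Z^d}$. This is a bounded function with values in the Hilbert space of square-summable sequences. Since $s\ge2d$, the Cauchy–Schwarz inequality gives $N\mathcal E_N\le C\|\mu_N(\Psi)\|$.

The increments $\Delta_i$ of the martingale $\mu_N(\Psi)$ satisfy $\mathrm E\|\Delta_i\|^2\le Ci^\gamma$, which gives the mean square bound. The martingale with increments $\Delta_i/(i^{(1+\gamma)/2}\log(i+1))$ is bounded in $L_2$ and so converges with probability one. Kronecker's lemma gives the almost sure bound. □

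## 4 LOWER BOUNDS FOR ALL SAMPLERS

All our lower bounds come from one inequality. It shows that a martingale that keeps moving can spend much time near zero only if its mean absolute value is large.

**Lemma 4** Let $M_i$ be a martingale with $M_0=0$ and $\mathrm E\big[|M_{i+1}-M_i|\bigm|\mathscr F_i\big]=1$. For every stopping time $\tau$ and every $L\ge1$,

$$\sum_{i=0}^{N-1}\Pr(|M_i|\le L,\ \tau>i)\le4L\,\mathrm E|M_{N\wedge\tau}|.$$

*Proof.* Let $\rho_L$ be the even convex function with $\rho_L(0)=\rho_L'(0)=0$ and $\rho_L''=1_{[-L,L]}$ almost everywhere. Comparing second derivatives in $z$ shows that

$$\rho_{2L}(y+z)-\rho_{2L}(y)-\rho_{2L}'(y)z\ge1_{\{|y|\le L\}}\,\rho_L(|z|).$$

Take $y=M_i$ and $z=M_{i+1}-M_i$, and condition on $\mathscr F_i$. The linear term vanishes. By Jensen's inequality, the conditional mean of $\rho_L(|z|)$ is at least $\rho_L(1)=1/2$. Multiply by $1_{\{\tau>i\}}$, take expectations, and sum over $i<N$. The left side telescopes to $\mathrm E\rho_{2L}(M_{N\wedge\tau})$, which is at most $2L\,\mathrm E|M_{N\wedge\tau}|$. □

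Under Assumption 3, choose $c_1,c_2$ so that $D=c_1G(x_1,\cdot)+c_2G(x_2,\cdot)$ satisfies $\int D=0$ and $\int|D|=1$. Put $\kappa=|c_1|+|c_2|$ and

$$Z_N^a=N\big(\widehat g_N(x_a)-g(x_a)\big),\qquad M_N=c_1Z_N^1+c_2Z_N^2=\sum_{i=1}^N\frac{D(\xi_i)}{\phi_i(\xi_i)}.$$

By Assumption 1, these are martingales and $M$ satisfies the hypothesis of Lemma 4. Also $|M_N|\le\kappa N\mathcal E_N$. Since $\mathrm E[M_N^2]\ge N$, this gives the root mean square bound mentioned in Section 1.

*Proof of Theorem 2.* The moment condition gives $\mathrm E|M_N|\le CN^{(1+\gamma)/2}$. Suppose $N^{(1+\gamma)/2}\mathcal E_N\to0$ in probability. Then $\Pr(|M_i|\le\delta i^{(1-\gamma)/2})\to1$ for each $\delta>0$. Lemma 4, with $\tau=\infty$ and $L=\delta N^{(1-\gamma)/2}$, yields $(1-o(1))N\le4C\delta N$. This is false for small $\delta$. □

*Proof of Theorem 3.* Let $\bar g=\max_ag(x_a)$ and $R_N=\max_{i\le N}\max_a|Z_i^a|$. For $H\ge\bar g$, let $\tau$ be the first time at which $\min_aZ_i^a<-H$.

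By Assumption 4, the increments of $Z^a$ are at least $-\bar g$. Thus $Z^a_{N\wedge\tau}\ge-2H$. This variable has mean zero, so $\mathrm E|Z^a_{N\wedge\tau}|\le4H$. Lemma 4 now gives, for $L\ge1$,

$$\sum_{i=0}^{N-1}\Pr(|M_i|\le L,\ R_N\le H)\le16\kappa LH. \tag{10}$$

(a) Put $c_G=1/(8\kappa)$, and take $H=c_G\sqrt N$ and $L=\kappa H$ in (10). For all large $N$,

$$\Pr(R_N\le c_G\sqrt N)\le\tfrac14. \tag{11}$$

Let $A$ be the event that $\limsup_N\max_a|Z_N^a|/\sqrt N<c_G$. On $A$ we have $R_N\le c_G\sqrt N$ eventually, so $\Pr(A)\le1/4$.

Deleting the first $j$ terms of each sum does not change $A$. The same argument, applied conditionally to the remaining samples, gives $\Pr(A\mid\mathscr F_j)\le1/4$ for every $j$. By Lévy's zero-one law these conditional probabilities converge to $1_A$. Hence $\Pr(A)=0$.

(b) For a positive integer $B$, let $A_B$ be the event that $R_N\le BN^{1-\alpha}$ for all $N$. By hypothesis, $\Pr(|M_i|\le\delta i^\alpha)\to1$ for each $\delta>0$. Take $H=BN^{1-\alpha}$ and $L=\delta N^\alpha$ in (10), divide by $N$, and let $N\to\infty$. We obtain $\Pr(A_B)\le16\kappa B\delta$, so $\Pr(A_B)=0$. If $\limsup_N N^\alpha\mathcal E_N$ is finite, then some $A_B$ occurs.

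(c) If $N\mathcal E_N\to0$ in probability, then so do the increments $Z_N^a-Z_{N-1}^a$. They have mean zero and are bounded below by $-\bar g$, so they tend to zero in $L_1$. This contradicts $\mathrm E|M_N-M_{N-1}|=1$.

(d) For sums of independent variables, Etemadi's inequality (Billingsley 1995, Theorem 22.5) states that

$$\Pr\Big(\max_{i\le N}|Z_i^a|\ge3t\Big)\le3\max_{i\le N}\Pr(|Z_i^a|\ge t).$$

Take $3t=c_G\sqrt N$. If $\sqrt N\,\mathcal E_N\to0$ in probability, the right side tends to zero for $a=1,2$. This contradicts (11). □

## 5 OPTIMAL VALUES AND OPTIMAL SOLUTIONS

Write $\vartheta_*$ and $S_*$ for the minimum and the set of minimizers of $g$ on $\mathscr X$, and $\widehat\vartheta_N$ and $\widehat S_N$ for those of $\widehat g_N$. Let $\mathbb D(\widehat S_N,S_*)=\sup_{x\in\widehat S_N}\operatorname{dist}(x,S_*)$.

**Theorem 4** Use the sampler and the order $s$ of Theorem 1. Suppose that $\mathscr X$ is convex, that $G$ is continuously differentiable in $x$, and that $G$ and each component of $\nabla_xG$ satisfy Assumption 2. Suppose also that $g(x)\ge\vartheta_*+c_0\operatorname{dist}(x,S_*)^2$ on $\mathscr X$ for some $c_0>0$. Then

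$$|\widehat\vartheta_N-\vartheta_*|=O_P(N^{-\beta}),\qquad\mathbb D(\widehat S_N,S_*)=O_P(N^{-\beta}).$$

*Proof.* The first claim follows from $|\widehat\vartheta_N-\vartheta_*|\le\mathcal E_N$. For the second, apply Theorem 1 to the components of $\nabla_xG$ and integrate along segments in $\mathscr X$. This shows that $\widehat g_N-g$ has Lipschitz constant $O_P(N^{-\beta})$. If $\widehat x\in\widehat S_N$ and $x_*$ is a nearest point of $S_*$, then

$$c_0\|\widehat x-x_*\|^2\le g(\widehat x)-g(x_*)\le(g-\widehat g_N)(\widehat x)-(g-\widehat g_N)(x_*).$$

Hence $c_0\|\widehat x-x_*\|$ is at most that Lipschitz constant. □

In this situation Assumptions 1–3 of Feng et al. (2018) all hold. The densities are positive, and Theorem 1(b) gives pointwise convergence. The $i$th summand of (1) has Lipschitz modulus $C/q_i(u_i)$. These moduli have mean $C$ and obey a strong law, by Theorem 1(b) applied to $G=\psi$.

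The exponent is also optimal for solutions.

**Proposition 1** Suppose Assumption 1 holds and $S_*=\{x_*\}$, with $x_*$ interior to $\mathscr X$. Suppose $G$ is differentiable in $x$ and

$$\|\nabla_xG(x,\xi)-\nabla_xG(x_*,\xi)\|\le\Gamma(\xi)\|x-x_*\|$$

for an integrable $\Gamma$. Let $D$ be a component of $\nabla_xG(x_*,\cdot)$ that is not almost everywhere zero. If $\mathrm E[(D(\xi_i)/\phi_i(\xi_i))^2]\le Ci^\gamma$ for all $i$, with $0\le\gamma<1$, then $N^{(1+\gamma)/2}\,\mathbb D(\widehat S_N,S_*)$ does not converge to zero in probability.

*Proof.* The moment condition makes $D$ integrable. Differentiating under the integral at $x_*$ gives $\int D=0$. Whenever a minimizer of $\widehat g_N$ is interior,

$$\Big|\frac1N\sum_{i=1}^N\frac{D(\xi_i)}{\phi_i(\xi_i)}\Big|\le\|\nabla\widehat g_N(x_*)\|\le\mathbb D(\widehat S_N,S_*)\cdot\frac1N\sum_{i=1}^N\frac{\Gamma(\xi_i)}{\phi_i(\xi_i)}.$$

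The last average has mean at most $\int\Gamma$. If the conclusion failed, the minimizers would be interior with probability tending to one, and the left side would be $o_P(N^{-(1+\gamma)/2})$. The proof of Theorem 2, applied to $D/\int|D|$, rules this out. □

## 6 EXAMPLE: NORMAL TARGET DISTRIBUTIONS

Let $G(x,\xi)=F(x,\xi)h(x,\xi)$, where $h(x,\cdot)$ is the normal density with mean $x$ and covariance $\sigma^2I$, as in Section 5 of Feng et al. (2018). Suppose that $F$ and each of its derivatives in $\xi$ grow at most exponentially in $\|\xi\|$, uniformly in $x$. Then Assumption 2 holds for every $s$ with $\psi=\psi_0$. For each $\beta<1$, a single sampler therefore gives $\mathcal E_N=O_P(N^{-\beta})$ for all such $F$, all $\sigma$, and all compact $\mathscr X$.

The sampling densities analyzed in that section are normal. Suppose their means lie in a fixed bounded set and their variances lie in a fixed bounded subset of $[\sigma^2,\infty)$. Then $h(x,\xi)/\phi_i(\xi)\le Ce^{C\|\xi\|}$, and the summands of (1) have bounded second moments. Under Assumption 3, Theorem 2 with $\gamma=0$ shows that no adaptation within this class beats $N^{-1/2}$.

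Finally, consider Gaussian smoothing of a possibly discontinuous output. Let $F(x,\xi)=F(\xi)$ be measurable and lie between two positive constants, and let $\mathscr X$ contain at least two points. Normal densities with different means are not proportional, so Assumptions 3 and 4 hold. Assumption 2 holds for every $s$ with $\psi$ proportional to $F\psi_0$. Corollary 1 thus gives the exact trade-off of exponents for this problem as well. In this case the reference density, and hence the sampler, depends on $F$.

## 7 CONCLUSION

The martingale structure of adaptive importance sampling does not restrict its uniform error to the Monte Carlo rate in probability. For smooth families with two linearly independent members, and weights growing at most like $i^\gamma$ with $0<\gamma<1$, the optimal exponent is $(1+\gamma)/2$. If those two members are nonnegative, adaptivity is necessary for any gain over $N^{-1/2}$. Any increase of the exponent in probability above $1/2$ then lowers the almost sure exponent below $1/2$ by at least as much.

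The construction establishes what is possible for estimator (1) and is not proposed as a practical method. Its constants and its smoothness order $s$ are very large, and deterministic cubature converges faster on such smooth functions. We have not determined the least smoothness that permits a gain, or whether the endpoint exponents can be attained.
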